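# Signs of CITS Edge Weights: Guaranteed Exactly on Multitrees for Monotone Diffusion Networks at High Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal graph of neural activity is more useful if it says which connections excite and which inhibit. The CITS algorithm of Biswas, Sripada, Mukherjee and Abbasi-Asl assigns signs by regressing each neuron linearly on its parents, and the signs were correct in all the nonlinear simulations they report. We determine how far this observation extends. We study stationary networks of leaky neurons with independent additive white noise and bounded smooth couplings that are strictly monotone in each external input. We take the true graph as given and let the time step tend to zero. The weights have the correct signs in every such network on a signed graph if and only if the graph is a *multitree*: it is acyclic, with at most one directed path between any two neurons. On every other signed graph, some logistic recurrent network has a reversed weight. We also construct networks with $m^2+2m$ identical excitatory synapses, of which $m^2$ receive negative weights. The guarantee for multitrees allows arbitrarily strong coupling and nonlinear self-dynamics. It follows from an identity that expresses stationary probability circulation through $2\times2$ minors of the stochastic flow. We prove guarantees at a finite time step for two subclasses.

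## 1 Introduction

Causal analyses of neural time series often report a signed weight for each edge. CITS [1] first selects a graph by conditional independence tests. It then defines the weights as the coefficients of a linear regression of each variable on its parents [1, §2.4]. Dynamical differential covariance [2] uses a closely related regression. In the five simulated models of [1], which include a continuous-time recurrent neural network (CTRNN), the signs matched the direction of the true effects. The theorems of [1] concern the graph and say nothing about these signs.

Existing guarantees restrict the distribution of the regressors. A linear slope has the sign of a monotone effect when there is one regressor [3] or when the regressors are Gaussian [4]. With other controls, signs can be reversed [5, 6]. These results do not settle the question for a network. The regressors include the neuron's own state, which depends nonlinearly on the history of its inputs, so they are neither independent nor Gaussian. Their law is not arbitrary either, since it is the stationary law of the dynamics being estimated. Supplementary S1 reviews related work.

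We show that stationarity protects the signs, and we identify the graphs on which it always does so. For monotone diffusion networks in the high-resolution limit, these are exactly the multitrees (Theorem 1). The criterion does not depend on which edges are inhibitory. The positive direction needs no weak-coupling assumption. The counterexamples for the converse lie in the CTRNN family simulated in [1].

Two further examples show the extent of the failure. Almost all weights can be reversed in a feedforward network of identical synapses (Theorem 3). A feedback loop upstream can also reverse the only input of a neuron that lies on no loop (Proposition 1). Finally, Theorem 4 gives two guarantees at a finite time step, one of which covers the CTRNN benchmark of [1].

## 2 A Graphical Criterion for the Signs of Edge Weights

### 2.1 Monotone Networks and Their Edge Weights

Let $G$ be a directed graph on $\{1,\dots,p\}$ with a sign $s_{uv}\in\{-1,1\}$ on each edge $u\to v$. Every neuron also depends on its own state. We do not count this dependence as an edge, so $v\notin\mathrm{pa}(v)$.

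**Definition 1.** A *monotone network* on $G$ is a stationary solution of
$$dX_v=b_v(X)\,dt+\sqrt{2D_v}\,dW_v,\qquad b_v(x)=-\lambda_vx_v+f_v(x_v,x_{\mathrm{pa}(v)}).\tag{1}$$
Here $\lambda_v,D_v>0$, and the $W_v$ are independent Brownian motions. Each $f_v$ is smooth and bounded, with bounded derivatives of all orders. On each edge, $s_{uv}\,\partial_uf_v>0$ everywhere.

No monotonicity in $x_v$ is required, and inputs may interact. A *logistic CTRNN* is the special case
$$f_v(x)=\lambda_v\Big(\mu_v+\sum_{u\in\mathrm{pa}(v)}w_{uv}\,\sigma(x_u)\Big),\qquad \sigma(x)=\frac1{1+e^{-x}},\qquad s_{uv}w_{uv}>0.$$

As in [1], we obtain a time series by taking first differences at a step $g$, with $g\lambda_v<1$ for all $v$:
$$X_{v,t+1}=X_{v,t}+g\,b_v(X_t)+\sqrt{2gD_v}\;\xi_{v,t+1},\qquad \xi_{v,t}\overset{\text{iid}}\sim N(0,1).\tag{2}$$
This is a first-order structural causal model without concurrent effects.

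Throughout, we assume that the graph has been recovered correctly. The CITS weight of $u\to v$ is then the coefficient of $X_{u,t}$ in the least-squares regression of $X_{v,t+1}$ on $X_{v,t}$ and $X_{\mathrm{pa}(v),t}$. All regressions include an intercept.

Write $\pi$ for the stationary law of (1) and $\Sigma$ for its covariance matrix. The *high-resolution weight* $\beta_{uv}$ is the coefficient of $X_u$ in the regression of $b_v(X)$ on $X_v$ and $X_{\mathrm{pa}(v)}$ under $\pi$.

**Lemma 1.**

(a) As the recording length grows, the CITS weight in (2) converges almost surely to a constant $B^g_{uv}$. As $g\to0$, we have $B^g_{uv}/g\to\beta_{uv}$.

(b) For fixed $\lambda$ and $D$, the law $\pi$, its moments and the weights $\beta_{uv}$ depend continuously on $f$ in the supremum norm. This part does not need the sign condition on $f$.

*The proof is in Supplementary S2.1.*

Thus a nonzero $\beta_{uv}$ gives the sign that CITS reports from a long recording at every sufficiently small step.

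### 2.2 Circulation in Stationary Networks

**Definition 2.** A neuron $v$ is *tree-fed* if there is at most one directed walk to $v$ from each neuron, counting the trivial walk from $v$ itself. The graph is a *multitree* if every neuron is tree-fed.

The sign of $\beta_{uv}$ is closely tied to $E[X_ub_v(X)]$. This is the mean rate at which $(X_u,X_v)$ sweeps out counterclockwise area. Let $J(t)$ be the Jacobian of the stochastic flow of (1), so that $J_{ki}(t)=\partial X_k(t)/\partial X_i(0)$.

**Lemma 2 (Circulation Identity).** In a monotone network, let $v$ be tree-fed. Suppose that all edges on directed paths to $v$ are positive. Then, for every ancestor $u\ne v$ of $v$,
$$E[X_ub_v(X)]=\sum_{i\to j}D_i\int_0^\infty E\Big[\partial_ib_j(X(0))\,\big(J_{ui}J_{vj}-J_{uj}J_{vi}\big)(t)\Big]\,dt,\tag{3}$$
where the sum runs over those edges. Every minor in (3) is nonnegative along every trajectory, and the sum is strictly positive.

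*The proof is in Supplementary S2.2.*

### 2.3 Theoretical Guarantees

**Theorem 1 (Sign Dichotomy).** For a signed directed graph $G$, the following are equivalent.

1. $G$ is a multitree.
2. In every monotone network on $G$, we have $s_{uv}\beta_{uv}>0$ on every edge.
3. In every logistic CTRNN on $G$, we have $s_{uv}\beta_{uv}\ge0$ on every edge.

Statement 2 trivially implies statement 3. Supplementary S3.1 proves that 3 implies 1. That 1 implies 2 is the case $\mathcal S=\mathrm{pa}(v)$ of the next theorem, which also allows some neurons to be unrecorded.

**Theorem 2 (Tree-Fed Neurons).** Let $v$ be tree-fed in a monotone network. Let $\mathcal S$ be a set of proper ancestors of $v$, none of which is an ancestor of another. Regress $b_v(X)$ on $X_v$ and $X_{\mathcal S}$. For each $u\in\mathcal S$, the sign of the coefficient of $X_u$ is the product of the signs along the path from $u$ to $v$. Its absolute value exceeds
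$$\frac{D_v\,|\Sigma_{uv}|}{\Sigma_{uu}\Sigma_{vv}}.$$

*The proof is in Supplementary S2.3.*

## 3 Parallel Paths and Upstream Loops Reverse Signs

Theorem 1 gives one reversed edge on each graph that is not a multitree. Its proof makes some synapses much weaker than others. The next example has equal synapses and reverses almost all of them.

Let $G_m$ have a driver $r$, relays $u_1,\dots,u_m$ and outputs $v_1,\dots,v_m$. Its $m^2+2m$ edges are $r\to u_i$, $r\to v_l$ and $u_i\to v_l$, for all $i$ and $l$.

**Theorem 3 (Reversal with Identical Synapses).** There is a constant $w>0$ with the following property. For every $m\ge1$, some logistic CTRNN on $G_m$ has every synaptic weight equal to $w$ and has $\beta_{u_iv_l}<0$ for all $i$ and $l$.

*The proof is in Supplementary S3.2.*

The case $m=1$ is the three-neuron feedforward loop. As $m$ grows, the fraction of excitatory synapses reported as inhibitory tends to one.

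The hypothesis of Theorem 2 concerns everything upstream of $v$. It cannot be weakened to the requirement that $v$ lie on no cycle and have independent parents.

**Proposition 1 (Reversal by an Upstream Loop).** Let $G$ have positive edges $1\to2$ and $2\to3$ and a negative edge $2\to1$. Some monotone network on $G$ has $\beta_{23}<0$.

*The proof is in Supplementary S3.3.*

## 4 Two Classes Keep Their Signs at a Finite Time Step

In this section, $B_{uv}$ is the population coefficient of $X_{u,t}$ in the regression of $X_{v,t+1}$ on $X_{v,t}$ and $X_{\mathrm{pa}(v),t}$. Part (a) below allows non-Gaussian and non-additive noise.

**Theorem 4 (Finite Resolution).**

(a) Let $G$ be acyclic, with at most one parent per neuron. Let
$$X_{v,t+1}=F_v(X_{v,t},X_{\mathrm{pa}(v),t},\epsilon_{v,t+1}),$$
where the noises are independent and their laws do not depend on $t$. Assume that:

- $F_v$ is $C^2$ in its state arguments, with uniformly bounded first and second derivatives;
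- $\partial_vF_v\ge0$, and $s_{uv}\partial_uF_v\ge0$ for the parent $u$;
- from every initial state, the chain converges in law to one stationary law, whose covariance matrix is finite and nonsingular.

Then $s_{uv}B_{uv}\ge0$ on every edge. The inequality is strict whenever $X_{u,t}$ and $X_{v,t}$ are correlated.

(b) For a logistic CTRNN on a multitree, the chain (2) has $s_{uv}B_{uv}>0$ on every edge, for every step $g<1/\max_v\lambda_v$.

*The proof is in Supplementary S2.4.*

The CTRNN benchmark of [1] has edges $1\to3$, $2\to3$ and $3\to4$, and $g\lambda_v\approx0.27$. Part (b), whose proof works for any bounded, smooth, strictly increasing activation, shows that its signs had to be correct in the large-sample limit.

## Discussion

On a multitree, correct signs at high resolution follow from the architecture. Success on such a benchmark therefore does not establish sign recovery in circuits with feedback or parallel pathways. Each of those architectures supports a CTRNN with a reversed weight, and more data or a finer time step does not remove the error.

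These results have three limitations. First, Theorem 1 is a worst-case statement about whole graphs. It does not classify individual edges, and particular networks on other graphs can have correct signs. Second, the counterexamples use separated parameter scales, and we give no lower bound on the size of the reversed weights. Third, we do not know whether Theorem 4(a) extends to all multitrees. The obstacle is that two parents can move in the same discrete step, which produces a cross term that is absent in continuous time.

## 5 Methods

### 5.1 Standard Results

Let $L=\sum_j(b_j\partial_j+D_j\partial_j^2)$ be the generator of (1), and let $P_t$ be its semigroup. We use three published results.

**(F1) Ergodicity** [7, 8]. Both (1) and (2) have a unique stationary law, which has a positive density, and both are geometrically ergodic. For (1) and $|\phi|\le1+|x|$,
$$|P_t\phi(x)-E_\pi\phi|\le C(1+|x|)e^{-ct}.$$
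For coordinate functions $\phi$, a bound of the same form holds for $|\nabla P_t\phi|$. This follows from the Bismut estimate $|\nabla P_1\phi|\le C(P_1\phi^2)^{1/2}$ [9].

**(F2) Echeverría's theorem** [10, Theorem 4.9.17]. For a Lipschitz drift, a probability measure $\nu$ with $\int L\phi\,d\nu=0$ for all $\phi\in C_c^\infty$ is stationary.

**(F3) Finite Fisher information** [11]. If $\pi$ is stationary and $b\in L^2(\pi)$, then its density lies in $W^{1,1}$ and $\nabla\log\pi\in L^2(\pi)$.

Variation of constants gives
$$X_v(t)=\int_0^\infty e^{-\lambda_vs}f_v(X(t-s))\,ds+N_v(t).\tag{4}$$
The $N_v$ are independent Ornstein–Uhlenbeck processes with variances $D_v/\lambda_v$, and the integral is bounded. Hence $\pi$ has Gaussian tails. In particular, $E_\pi L\phi=0$ whenever $\phi$ and its first two derivatives grow polynomially.

The Jacobian solves $\dot J=\nabla b(X(t))J$ with $J(0)=I$. On bounded time intervals, $J$ and its spatial derivatives have deterministic bounds. If all edges are positive, then $J\ge0$ entrywise. Moreover, $J_{ki}(t)>0$ for $t>0$ when $i=k$ or $i$ is an ancestor of $k$.

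Differentiating $E_\pi[P_t\phi\,P_t\psi]$ in $t$ gives the usual covariance formula
$$\mathrm{Cov}_\pi(\phi,\psi)=2\sum_jD_j\int_0^\infty E_\pi[\partial_jP_t\phi\;\partial_jP_t\psi]\,dt.\tag{5}$$
So if all edges are positive, then $\Sigma_{uv}\ge0$. The inequality is strict when $u$ and $v$ have a common ancestor, which may be $u$ itself.

### 5.2 Operations on Logistic Networks

Our constructions start from a *base network* in which some edges of $G$ have weight zero. The regressors are always those specified by $G$. Neurons that are isolated in the base network are independent of the rest and can be dropped from a regression there.

**Fast relay.** Suppose $k$ has a single input $i$ and does not influence $i$. By (4), as $\lambda_k\to\infty$ with $D_k$ fixed, $X_k\to\mu_k+w_{ik}\sigma(X_i)$ in $L^2$.

**Sharpening.** Suppose $k$ has no outputs. Multiply its input weights by $R$ and $D_k$ by $R^2$, and replace $\mu_k$ by $R(\mu_k-z)$. This replaces $X_k$ by $R(X_k-z)$. Such a change of regressor preserves the signs of regression coefficients, and $\sigma(R(X_k-z))\to\mathbf 1\{X_k>z\}$ in $L^2$ as $R\to\infty$.

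**Weak input.** Suppose $v$ has no inputs and $\lambda_v=1$. Give it input weights $\varepsilon w_u$. Its leak lies in the span of the regressors. By Lemma 1(b), as $\varepsilon\to0$, the ratio $\beta_{uv}/\varepsilon$ tends to the coefficient of $X_u$ in the regression of $\sum_kw_k\sigma(X_k)$ on $X_v$ and $X_{\mathrm{pa}(v)}$ in the base network.

## References

1. R. Biswas, S. Sripada, S. Mukherjee, R. Abbasi-Asl. CITS: Nonparametric statistical causal modeling for high-resolution time series. arXiv:2508.01920, 2025.
2. Y. Chen, B. Q. Rosen, T. J. Sejnowski. Dynamical differential covariance recovers directional network structure in multiscale neural systems. *PNAS* 119, 2022.
3. S. Yitzhaki. On using linear regressions in welfare economics. *J. Bus. Econ. Statist.* 14, 1996.
4. C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.
5. P. Goldsmith-Pinkham, P. Hull, M. Kolesár. Contamination bias in linear regressions. *Amer. Econ. Rev.* 114, 2024.
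6. M. Kolesár, M. Plagborg-Møller. Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. *J. Bus. Econ. Statist.* 43, 2025.
7. S. P. Meyn, R. L. Tweedie. Stability of Markovian processes III. *Adv. Appl. Probab.* 25, 1993.
8. J. C. Mattingly, A. M. Stuart, D. J. Higham. Ergodicity for SDEs and approximations. *Stochastic Process. Appl.* 101, 2002.
9. K. D. Elworthy, X.-M. Li. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.* 125, 1994.
10. S. N. Ethier, T. G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.
11. V. I. Bogachev, M. Röckner. Regularity of invariant measures on finite and infinite dimensional spaces and applications. *J. Funct. Anal.* 133, 1995.
12. A. Das, I. R. Fiete. Systematic errors in connectivity inferred from activity in strongly recurrent networks. *Nat. Neurosci.* 23, 2020.
13. G. Stein, N. Penzel, T. Piater, J. Denzler. TCD-Arena: Assessing robustness of time series causal discovery methods against assumption violations. arXiv:2605.03045, 2026.
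14. D. J. Daley. Stochastically monotone Markov chains. *Z. Wahrsch. Verw. Gebiete* 10, 1968.
15. D. Angeli. Systems with counterclockwise input–output dynamics. *IEEE Trans. Automat. Control* 51, 2006.
16. B. Schwarz. Totally positive differential systems. *Pacific J. Math.* 32, 1970.
17. M. Margaliot, E. D. Sontag. Revisiting totally positive differential systems: a tutorial and new results. *Automatica* 101, 2019.
18. I. Herbst, L. Pitt. Diffusion equation techniques in stochastic monotonicity and positive correlations. *Probab. Theory Related Fields* 87, 1991.
19. J. D. Esary, F. Proschan, D. W. Walkup. Association of random variables, with applications. *Ann. Math. Statist.* 38, 1967.
20. G. W. Furnas, J. Zacks. Multitrees: enriching and reusing hierarchical structure. *Proc. CHI*, 1994.

# Supplementary Material

## S1 Linear Weights for Nonlinear Systems: A Review

Yitzhaki [3] writes a simple regression slope as a positively weighted average of derivatives. Stein's identity [4] gives a multivariate counterpart for Gaussian regressors. Goldsmith-Pinkham, Hull and Kolesár [5] show how the effect of one regressor can contaminate the coefficient of another. The acyclic case of S3.1 realizes this kind of contamination inside a CTRNN.

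The closest time series result we know is that of Kolesár and Plagborg-Møller [6]. They obtain positive weights for regressions on observed shocks. With linear controls, that guarantee relies on the conditional mean of the shock being linear in the controls. Here the corresponding condition is linearity of $E[X_u\mid X_v,X_{\mathrm{pa}(v)\setminus u}]$, and Theorem 2 does without it. Errors of inferred connectivity in strongly recurrent or misspecified models are studied in [12, 13].

Several ingredients of our proofs are classical. Daley [14] derived correlation inequalities from stationarity for scalar monotone chains, and Angeli [15] studied counterclockwise input–output behavior in deterministic systems. Positivity of minors for such differential systems goes back to Schwarz [16]; see also [17]. The action of a stochastic flow on differential forms is standard [9], as are positive correlations in monotone systems [18, 19]. The term multitree is from [20]. We have not found identity (3), or its use for regression signs, in earlier work.

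## S2 Theoretical Guarantees

### S2.1 Proof of Lemma 1

The sample weights converge by ergodicity. The innovation in (2) is independent of $X_t$, and $X_{v,t}$ is a regressor. Hence $B^g_{uv}/g$ is the coefficient of $X_u$ in the regression of $b_v(X)$ under the stationary law $\pi_g$ of (2).

Under $\pi_g$, each coordinate is the sum of a variable bounded by $\|f_v\|_\infty/\lambda_v$ and a centered Gaussian of variance at most $2D_v/\lambda_v$. So these laws have uniformly Gaussian tails. By stationarity and Taylor expansion, every weak limit $\nu$ as $g\to0$ satisfies $\int L\phi\,d\nu=0$ for $\phi\in C_c^\infty$. Then $\nu=\pi$ by (F1) and (F2). The covariances in the normal equations converge and $\Sigma$ is nonsingular, which proves (a).

For (b), let $f^{(k)}\to f$ uniformly. By (4), the stationary laws have uniformly Gaussian tails. Every weak limit again annihilates $L\phi$, and the same argument applies. ∎

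### S2.2 Proof of Lemma 2

Restrict the network to $v$ and its ancestors, which evolve autonomously. Every neuron other than $v$ then has exactly one child.

**Step 1: the minors are nonnegative.** Fix an edge $i\to j$, and let $i=k_1\to k_2\to\dots\to k_m=v$ be the path to $v$, so that $k_2=j$. Columns $i$ and $j$ of $J$ vanish off this path. The minor in (3) is therefore zero unless $u$ lies on it.

For $a<c$, put $M_{ac}=J_{k_ai}J_{k_cj}-J_{k_aj}J_{k_ci}$. Let $d_a=\partial_{k_a}b_{k_a}$ and $e_a=\partial_{k_{a-1}}b_{k_a}\ge0$, evaluated along the trajectory, with $e_1=0$. Then
$$\dot M_{ac}=(d_a+d_c)M_{ac}+e_aM_{a-1,c}+e_cM_{a,c-1},\qquad M_{0c}=M_{aa}=0.$$
Initially $M_{12}=1$ and the other minors vanish. The off-diagonal coefficients of this linear system are nonnegative, so $M_{ac}\ge0$ at all times. For the edge with $i=u$, the minor in (3) is $J_{uu}J_{vj}$, which is positive for $t>0$.

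**Step 2: a differential identity.** Let $h(y)=h_R(y)=R\tanh(y/R)$. With $E_x$ denoting expectation from the initial state $x$, define
$$\alpha_i(t,x)=E_x\big[h(X_u(t))\,h'(X_v(t))\,J_{vi}(t)\big],\qquad \omega_{ij}=\partial_i\alpha_j-\partial_j\alpha_i.$$
These functions are smooth in $x$ with bounded derivatives, locally uniformly in $t$. The terms symmetric in $i$ and $j$ cancel in $\omega_{ij}$, leaving
$$\omega_{ij}(t,x)=E_x\big[h'(X_u(t))\,h'(X_v(t))\,(J_{ui}J_{vj}-J_{uj}J_{vi})(t)\big].\tag{6}$$

The flow property gives $\alpha_i(t+s,x)=E_x\sum_j\alpha_j(t,X(s))J_{ji}(s)$. Differentiating at $s=0$,
$$\partial_t\alpha_i=L\alpha_i+\sum_j(\partial_ib_j)\alpha_j.$$
Put $A_j=b_j+D_j\partial_j$, so that $L=\sum_jA_j\partial_j$, and put $q=\sum_jA_j\alpha_j$. The last equation becomes
$$\partial_t\alpha_i=\partial_iq-\sum_jA_j\omega_{ij}.$$
Apply $A_i$ and sum over $i$. The array $\omega$ is antisymmetric, and $A_iA_j-A_jA_i$ is multiplication by $D_i\partial_ib_j-D_j\partial_jb_i$. Hence
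$$\partial_tq=Lq-\sum_{i\to j}D_i(\partial_ib_j)\,\omega_{ij}.$$
Integrating against $\pi$ and over time gives
$$E_\pi q(0)-E_\pi q(T)=\sum_{i\to j}D_i\int_0^TE_\pi\big[(\partial_ib_j)\,\omega_{ij}(t)\big]\,dt.\tag{7}$$

**Step 3: the remainder vanishes.** Write $\psi(x)=h(x_v)$. Since $J\ge0$, we have $|\alpha_j(t)|\le R\,\partial_jP_t\psi$. By (F3) and integration by parts,
$$|E_\pi q(T)|=\Big|\sum_jE_\pi\big[(b_j-D_j\partial_j\log\pi)\,\alpha_j(T)\big]\Big|\le CR\,\|\nabla P_T\psi\|_{L^2(\pi)}.$$
By (5), the right side is square integrable in $T$, so it tends to zero along some sequence $T\to\infty$. The integrands in (7) are nonnegative by Step 1. Thus (7) holds with $T=\infty$ and no remainder.

Finally, $q(0,x)=h(x_u)\{b_v(x)h'(x_v)+D_vh''(x_v)\}$. As $R\to\infty$, dominated convergence gives $E_\pi q(0)\to E[X_ub_v]$. On the right side of (7), $h_R'\uparrow1$, so monotone convergence gives (3). Strict positivity follows from the edge with $i=u$. ∎

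### S2.3 Proof of Theorem 2

**Lemma 3.** Let $Y,U_1,\dots,U_k$ have a nonsingular covariance matrix. Suppose the $U_i$ are uncorrelated and $c_i=\mathrm{Cov}(U_i,Y)\ge0$. Let $\Delta$ satisfy $\mathrm{Cov}(\Delta,Y)=-d\le0$ and $\mathrm{Cov}(\Delta,U_i)=a_i\ge0$. Then the coefficient $\theta_i$ of $U_i$ in the regression of $\Delta$ on $Y,U_1,\dots,U_k$ satisfies
$$\theta_i\ge\frac{a_i+d\,c_i/\mathrm{Var}\,Y}{\mathrm{Var}\,U_i}.$$

*Proof.* Let $\theta_0$ be the coefficient of $Y$. The normal equations give $\theta_i=(a_i-c_i\theta_0)/\mathrm{Var}\,U_i$ and
$$\Big(\mathrm{Var}\,Y-\sum_i\frac{c_i^2}{\mathrm{Var}\,U_i}\Big)\theta_0=-d-\sum_i\frac{c_ia_i}{\mathrm{Var}\,U_i}\le-d.$$
The factor on the left lies in $(0,\mathrm{Var}\,Y]$. Hence $\theta_0\le-d/\mathrm{Var}\,Y$. ∎

To prove Theorem 2, multiply each ancestor of $v$ by the product of the signs on its path to $v$. This preserves the form (1) and makes all edges on paths to $v$ positive.

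Two members of $\mathcal S$ have no common ancestor. Otherwise both would lie on that ancestor's unique path to $v$, and one would be an ancestor of the other. The variables $X_u$, $u\in\mathcal S$, are therefore independent.

We have $\Sigma_{uv}\ge0$ by (5). Stationarity applied to $x_v$ and $x_v^2$ gives $Eb_v=0$ and $\mathrm{Cov}(b_v,X_v)=-D_v$. Lemma 2 gives $\mathrm{Cov}(b_v,X_u)>0$. Lemma 3 with $\Delta=b_v(X)$ and $Y=X_v$ completes the proof. ∎

### S2.4 Proof of Theorem 4

In both parts, restrict to $v$ and its ancestors and make the edges positive, as in S2.3. The transition kernel is then monotone, and each one-step law is a product measure. Such a kernel preserves association, as do weak limits [19]. Thus $\mathrm{Cov}(X_{u,t},X_{v,t})\ge0$.

Let $\Delta=X_{v,t+1}-X_{v,t}$. Then $E\Delta=0$ and $\mathrm{Cov}(\Delta,X_{v,t})=-\tfrac12E\Delta^2$. This is negative, since a nondegenerate coordinate that is constant in time would contradict convergence to stationarity. The parents of $v$ are independent. By Lemma 3, it remains to prove $E[X_{u,t}\Delta]\ge0$, with strict inequality in part (b).

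**Part (b).** Put $a=g\lambda_v$. Expanding the linear recursion for $X_v$ gives
$$E[X_{u,t}\Delta]=a^2w_{uv}\sum_{k\ge1}(1-a)^{k-1}E\big[X_{u,t}\{\sigma(X_{u,t})-\sigma(X_{u,t-k})\}\big].$$
If $U$ and $U'$ have the same law, then
$$E[U\{\sigma(U)-\sigma(U')\}]=E\int_{U'}^{U}(U-c)\,d\sigma(c).$$
This is positive unless $U=U'$ almost surely. So every term of the series is positive.

**Part (a).** Label the ancestors $1\to2\to\dots\to n=v$, and put $Y_{i,t}=X_{i,t+i}$. One step of the stationary chain $Y$ applies independent random maps $T_1,\dots,T_n$ in that order. The map $T_i$ changes only coordinate $i$, by a nondecreasing function of coordinates $i-1$ and $i$. The chain $Y$ also converges in law from every initial state, because $Y_t$ is a continuous function of $X_t$ for fixed subsequent noise.

Call a one-form $\alpha=\sum_i\alpha_i\,dy_i$ *positive* if $\partial_i\alpha_j-\partial_j\alpha_i\ge0$ for all $i<j$. Let $K_i$ be the expected pullback by $T_i$, acting on functions and on one-forms. The Jacobian of $T_i$ is bidiagonal and nonnegative, so its $2\times2$ minors are nonnegative. Hence $K_i$ preserves positivity.

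Let $S_i\alpha(y)$ be the expected integral of $\alpha$ along the segment from $y$ to $T_iy$. Define
$$K^{(m)}=K_1\cdots K_m,\qquad S^{(m)}=S^{(m-1)}+K^{(m-1)}S_m,\qquad K^{(0)}=I,\quad S^{(0)}=0.$$
Thus $S^{(m)}$ integrates along the staircase traced by the first $m$ updates. All forms to which we apply these operators are averages of forms $\Phi\,d\Psi$, with $\Phi,\Psi$ uniformly bounded and $\Psi$ nondecreasing. The line integrals below are therefore bounded.

We claim that, for positive $\alpha$,
$$K^{(m)}S^{(m)}\alpha\ \ge\ S^{(m)}K^{(m)}\alpha.\tag{8}$$
The case $m=0$ is trivial. With $K=K^{(m-1)}$ and $S=S^{(m-1)}$, expansion gives
$$K^{(m)}S^{(m)}-S^{(m)}K^{(m)}=(KS-SK)K_m+K\big[K_mS-SK_m+K_mKS_m-S_mKK_m\big].$$
The first term is nonnegative on positive forms by induction.

Evaluate the bracket at $(x,z)$, where $x$ lists the first $m-1$ coordinates and $z$ is coordinate $m$. Later coordinates stay fixed. Let $x'$ be the update of $x$, and let $H,H'$ be independent copies of the random update function of coordinate $m$. The four terms are expected integrals along the following curves:

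- $K_mS$: the staircase from $x$ to $x'$, at constant height $H(x,z)$;
- $SK_m$: the same staircase, at height $H(\zeta,z)$ above each of its points $\zeta$;
- $K_mKS_m$: the vertical segment over $x'$ from $H(x,z)$ to $H'(x',H(x,z))$;
- $S_mKK_m$: the vertical segment over $x'$ from $H'(x',z)$ to $H'(x',H(x,z))$.

The last two terms combine into the segment from $H(x,z)$ to $H'(x',z)$. Its integral is the difference of a primitive at its endpoints. Replacing $H'$ by $H$ therefore leaves the expectation unchanged. For $m=1$, this shows that the bracket is zero.

For $m>1$, the first two curves coincide until coordinate $m-1$ moves. What remains is a loop in the plane of coordinates $m-1$ and $m$. It runs horizontally, then vertically, and returns along the graph of a nondecreasing function. This loop is counterclockwise whether coordinate $m-1$ increases or decreases. Its integral is nonnegative by Green's theorem, which proves (8).

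Now take $K=K^{(n)}$, $S=S^{(n)}$, $\psi(y)=h_R(y_n)$ and the positive form $\alpha=h_R(y_{n-1})\,d\psi$. Stationarity and (8) give
$$E\,S\alpha\ge E\,SK\alpha\ge\dots\ge E\,SK^k\alpha.$$
We have $|(K^k\alpha)_i|\le R\,\partial_iK^k\psi$. So the integral of $K^k\alpha$ along each segment is at most $R$ times the absolute increment of $K^k\psi$, in absolute value. The functions $K^k\psi$ converge boundedly to a constant. Hence $E\,SK^k\alpha\to0$, and
$$E\big[h_R(X_{u,t})\{h_R(X_{v,t+1})-h_R(X_{v,t})\}\big]=E\,S\alpha\ge0.$$
Letting $R\to\infty$ gives $E[X_{u,t}\Delta]\ge0$. ∎

## S3 Construction Details

Unless stated otherwise, $\lambda_i=D_i=1$ and $\mu_i=0$.

### S3.1 Proof of the Converse in Theorem 1

Suppose $G$ is not a multitree. It suffices to reverse a weight strictly while some synapses are zero. By Lemma 1(b), we can then give those synapses small weights of the prescribed signs.

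**Case 1: $G$ has a directed cycle.** Take a shortest cycle $v\to\dots\to u\to v$. By minimality, $u$ is the only parent of $v$ on it. Let the base network be the path from $v$ to $u$, with each weight equal to its sign. Then $X_v\sim N(0,1)$.

Make the relays fast, one after another. This makes $X_u$ arbitrarily close in $L^2$ to $\gamma(Z)$, where $Z=\pm X_v$ and $\gamma$ is bounded and strictly increasing. The residual of $\gamma(Z)$ on $Z$ is
$$\tilde\gamma=\gamma(Z)-E\gamma(Z)-\rho Z,\qquad \rho=E[Z\gamma(Z)]>0.$$
Since $\gamma$ is bounded, $E[\tilde\gamma\,\mathbf 1\{Z>z_0\}]<0$ for large $z_0$. Put $z=\gamma(z_0)$. Then $\gamma(Z)$ has a negative coefficient in the regression of $\mathbf 1\{\gamma(Z)>z\}$ on $Z$ and $\gamma(Z)$.

These two regressors are not collinear, and $\gamma(Z)$ has no atoms. So for sufficiently fast relays, $X_u$ has a negative coefficient in the regression of $\mathbf 1\{X_u>z\}$ on $X_v$ and $X_u$. Sharpen $u$ at $z$, and add $u\to v$ as a weak input of sign $s_{uv}$. Then $s_{uv}\beta_{uv}<0$.

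**Case 2: $G$ is acyclic.** Choose two distinct directed paths with common endpoints $r$ and $v$, of minimal total length. By minimality, they are internally disjoint. Let $j\ne k$ be their last vertices before $v$, labelled so that $k\ne r$. No other vertex of either path is a parent of $v$, since it would give a shortcut.

Let the base network consist of both paths without their last edges, with each weight equal to its sign. Neuron $v$ is isolated in this network. Changing signs of coordinates makes all its edges positive, so (5) gives $\Sigma_{jk}\ne0$.

By (4), $X_k=U+N$, where $|U|\le1$ and $N\sim N(0,1)$ is independent of $(U,X_j)$. Conditioning on $X_k=x$ reweights the law of $(U,X_j)$ by a density proportional to $e^{xU-U^2/2}$. This density is at most $e^{2|x|+1}$. Put $m(x)=E[X_j\mid X_k=x]$. Jensen's inequality gives
$$e^{m(x)^2/4}\le e^{2|x|+1}\,Ee^{X_j^2/4},$$
and the last expectation is finite by (4). So $m$ grows sublinearly. It is not constant, because $\Sigma_{jk}\neq0$. Hence it is not affine.

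Let $\tilde X_j$ be the residual of $X_j$ on $X_k$, and put $\Gamma(z)=E[\tilde X_j\mathbf 1\{X_k>z\}]$. This continuous function is not identically zero, since $m$ is not affine. Also,
$$\int_{\mathbb R}\Gamma(z)\,dz=\mathrm{Cov}(\tilde X_j,X_k)=0.$$
Therefore $\Gamma$ takes both signs. Choose $z$ with $s_{jv}s_{kv}\Gamma(z)<0$. Sharpen $k$ at $z$, and add $k\to v$ as a weak input of sign $s_{kv}$. Then $\beta_{jv}$ has the sign of $s_{kv}\Gamma(z)$, so $s_{jv}\beta_{jv}<0$. ∎

### S3.2 Proof of Theorem 3

Take $D_r=a^2$, so that $X_r=aZ$ with $Z\sim N(0,1)$. Put $U=\sigma(aZ)$. Since $\sigma(x)=\frac12+\frac x4-\frac{x^3}{48}+O(|x|^5)$, the residual of $U$ on $Z$ is
$$-\frac{a^3}{48}(Z^3-3Z)+O(a^5)\quad\text{in }L^2.$$
We have $E(Z^3-3Z)^2=6$ and $E[(Z^3-3Z)\mathbf 1\{Z>2\}]=3\varphi(2)$, where $\varphi$ is the standard normal density. The coefficient of $U$ in the regression of $\mathbf 1\{Z>2\}$ on $(Z,U)$ is therefore
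$$-24\,\varphi(2)\,a^{-3}(1+o(1))\qquad\text{as }a\to0.$$
Fix $a$ so that this coefficient is below $-1$.

Put $V=w(U-\sigma(2a))$. As $w\to\infty$, $\sigma(V)\to\mathbf 1\{Z>2\}$ in $L^2$. Fix $w$ so that the coefficient $c$ of $U$ in the regression of $\sigma(V)$ on $(Z,U)$ is also below $-1$. For every $m\ge1$, the coefficient of $V$ in the regression of $U+m\sigma(V)$ on $(Z,V)$ is then $(1+mc)/w<0$.

Give every relay input weight $w$, bias $-w\sigma(2a)$ and a common rate $\lambda$. Regress $\sigma(X_r)+\sum_i\sigma(X_{u_i})$ on $X_r,X_{u_1},\dots,X_{u_m}$. The relays have equal coefficients by exchangeability. So this regression reduces to one on $X_r$ and the average of the relays. As $\lambda\to\infty$, every relay tends to $V$ in $L^2$. The common coefficient is therefore negative for large $\lambda$.

Finally, give each output input weights $w$ and noise $D_{v_l}=\varepsilon^{-2}$. Then $\varepsilon X_{v_l}$ is a neuron with unit noise and weak inputs $\varepsilon w$. For small $\varepsilon$, every $\beta_{u_iv_l}$ is negative. ∎

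### S3.3 Proof of Proposition 1

We build a neuron whose response is delayed, and drive it at a frequency for which the delay reverses the sign.

**Step 1: the response.** Let $k\ge0$ be smooth, even, positive definite and supported in $[-1,1]$, with $k(0)=1$. The function
$$r_0(t)=2k(t)-k(t-2)-k(t+2)$$
has a nonnegative Fourier transform, so it is a positive mixture of cosines. Choose a smooth nondecreasing function $\bar\chi$ on $[0,3]$, equal to $1$ on $[0,1]$, with $\int\bar\chi'(t)k(t-2)\,dt>2$. Then
$$\int_0^3\bar\chi\,r_0<0,\qquad-\int_0^3\bar\chi\,r_0'=2-\int_0^3\bar\chi'(t)k(t-2)\,dt<0.\tag{9}$$

Choose $a(y)=-y+f(y)$, with $f\in C_c^\infty$, such that $y(t)=\int_0^t\bar\chi$ solves $\dot y=a(y)$ on $[0,3]$. The derivative of this flow with respect to its initial point, at $0$, is $a(y(t))/a(0)=\bar\chi(t)$.

Let $Y$ be the stationary diffusion with drift $a$ and noise parameter $D$. Put $j_t(y)=\partial_yE_yY(t)$. For small $D$, $j_t(0)$ is uniformly close to $\bar\chi(t)$ on $[0,3]$. Fix such a $D$. Choose a smooth $\kappa>0$, bounded with bounded derivatives, such that reweighting the law of $Y$ by $\kappa$ gives a probability measure concentrated near $0$. With these choices, both strict inequalities in (9) remain true for
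$$\chi(t)=E[\kappa(Y)j_t(Y)].$$

By (F1), $\chi$ decays exponentially. Put $\theta=D/\mathrm{Var}\,Y$ and
$$\Lambda(r)=\int_0^\infty\chi(t)\{\theta r(t)-r'(t)\}\,dt.$$
Then $\Lambda(r_0)<0$. Hence $\Lambda(\cos\nu t)<0$ for some $\nu>0$, and $\Lambda(e^{-\eta t}\cos\nu t)<0$ for some small $\eta>0$.

**Step 2: the oscillator.** With $h_R(y)=R\tanh(y/R)$, take
$$b_1=-\eta x_1-\nu h_R(x_2),\qquad b_2=-\eta x_2+\nu h_R(x_1),\qquad D_1=D_2=\eta.$$
The stationary mean is zero by symmetry. Put $r(t)=E[h_R(X_2(0))X_2(t)]$, so that $r'(t)=E[h_R(X_2(0))\,b_2(X(t))]$.

The function $V(x)=\exp\big(\tfrac12\sum_{i=1}^2\int_0^{x_i}h_R\big)$ satisfies
$$LV\le\frac\eta2\Big(2-\frac12\sum_{i=1}^2x_ih_R(x_i)\Big)V\le C-\frac\eta2V,$$
with $C$ independent of $R\ge1$. Also $V\ge\prod_i(\cosh x_i)^{1/2}$. The stationary laws therefore have uniformly exponential tails.

As $R\to\infty$, the drifts converge locally uniformly to a linear drift, with a common Lipschitz constant. By (F2), the stationary laws converge to that of the linear oscillator, whose autocovariance is $e^{-\eta t}\cos\nu t$. Thus $r$ and $r'$ converge pointwise to this function and its derivative. They are uniformly bounded by Cauchy–Schwarz. Fix $R$ with $\Lambda(r)<0$.

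**Step 3: the coupling.** Take $b_3=a(x_3)+\varepsilon\kappa(x_3)h_R(x_2)$ and $D_3=D$. For $\varepsilon>0$, this is a monotone network on $G$. Stationarity applied to $x_2x_3$ gives $E[X_2b_3]=-E[X_3b_2]$. By the normal equations, $\beta_{23}$ has the sign of
$$\frac{D}{\Sigma_{33}}E[X_3X_2]-E[X_3b_2].\tag{10}$$

Let $c$ be either $x_2$ or $b_2$, and let $Q_t$ be the semigroup of $(X_1,X_2)$. Apply stationarity to the function $(E_{x_3}Y(t))\,Q_tc(x_1,x_2)$ and integrate over $t$. Since $c$ has mean zero, this gives
$$E[X_3c]=\varepsilon\int_0^\infty E\big[\kappa(X_3)\,j_t(X_3)\,h_R(X_2)\,Q_tc(X_1,X_2)\big]\,dt.$$
At $\varepsilon=0$, $X_3$ is independent of $(X_1,X_2)$. By Lemma 1(b), (F1) and dominated convergence, (10) equals $\varepsilon\Lambda(r)+o(\varepsilon)$. It is negative for small $\varepsilon>0$. ∎
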